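\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mf}{\mathcal{F}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mP}{\mathcal{P}}

\begin{document}
\title{Stability of a Peer-to-Peer System with\\ General Upload Clocks and Unequal Peers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies file sharing with Poisson arrivals and uniformly random
contacts. Zhu and Hajek found the stability region when all peers have the same
speed and all contact and dwell times are exponential, and they conjectured that
it persists for other distributions. We find the region, apart from its boundary,
for every useful piece selection policy and a wide class of timing laws. The class
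includes any finite number of peer classes with arbitrary renewal clocks and dwell
times of finite mean. For a system started empty, inside the region the number of
peers is tight, with an exponential tail if the fixed seed is Poisson or periodic.
Outside the region it grows, with positive probability, at an explicit linear rate.
The conjecture holds if the clocks are stationary. It can fail if clocks start
afresh on arrival, and for nonstationary clocks the region can even depend on the
piece selection policy.
\end{abstract}

\section{Introduction}
In a peer-to-peer (P2P) network such as BitTorrent, peers collect the pieces of a
file from one another. Upload capacity grows with the population, but it is wasted
if nearly all peers wait for the same piece. This is the missing piece syndrome
\cite{HZ}. Zhu and Hajek \cite[Theorem 1]{ZH} determined when a network can recover
from it, allowing peers to bring pieces with them and to dwell as seeds after they
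finish.

Their peers all have the same speed, make contacts at Poisson times, and dwell for
exponential times, so the numbers of peers of each type form a Markov chain. In
their conclusion they conjecture that the exponential assumptions can be removed,
remarking that their instability argument does not depend on them. They also name
unequal link speeds as a direction for further work. In either setting the type
counts no longer determine the dynamics. It matters which peers are waiting and
when their clocks will next tick.

This paper treats both extensions together. Theorem \ref{thm:main} gives the
stability region, apart from its boundary, under assumptions (A1)--(A5) below,
which allow periodic clocks, heavy tails, and a bounded continuum of speeds.
Corollary \ref{cor:stat} shows that for stationary clocks the region is given by a
few mean values, and it proves the conjecture in that case. An example shows that
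stationarity cannot simply be dropped. The conclusions are also sharper for the
original Markov model. The finite mean obtained in \cite{ZH} is improved to an
exponential tail, and transience is supplemented by an exact growth rate, attained
with positive probability.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} states the
results, Section \ref{sec:ex} gives examples, and Section \ref{sec:outline}
outlines the proof. Section \ref{sec:heavy} develops the estimates used for
instability in Section \ref{sec:unstable} and for stability in Section
\ref{sec:stable}. Section \ref{sec:concl} concludes. The appendix contains the
concentration bounds and the proof of the corollary.

\section{Related Work}\label{sec:related}
Massouli\'e and Vojnovi\'c \cite{MV} analyzed a fluid model of piece exchange under
random contacts. Instability caused by one rare piece was established by Hajek and
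Zhu \cite{HZ} and, for two pieces, by Norros, Reittu and Eirola \cite{NRE}.
Leskel\"a, Robert and Simatos \cite{LRS} studied dwelling seeds when pieces are
collected in a fixed order. The closest result to ours is \cite[Theorem 1]{ZH},
with its extension there to all useful policies. We take from \cite{HZ,ZH} the
model, the notions of one club and gifted peer, and the branching interpretation of
the threshold.

Later work found stability regions for several swarms sharing a network
\cite{ZIHM}, and protocols that achieve stability by withholding some uploads
\cite{OAN,BW,KMS}. These analyses use Markov models. De Souza e Silva et al.\
\cite{SLMT} compute throughput in a queueing model with an infinite one club whose
members slow their uploads. A ratio of speeds appears there for the same reason as
in \eqref{eq:Delta} below. We know of no earlier determination of the stability
region of the model of \cite{ZH} with general clocks or unequal speeds.

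Three classical ideas enter the proof. We look backward from a time of congestion,
in the spirit of Loynes \cite{Loynes}. We differentiate fluid limits, as in
\cite{Dai}. We generate uniform targets by a variant of Sellke's threshold
construction for epidemics \cite{Sellke}.

\section{Model and Result}\label{sec:model}
The set of pieces is $\mf=\{1,\dots,K\}$. There is one fixed seed, which holds all
pieces and is not counted as a peer. No peers are present at time zero.
\begin{itemize}
\item {\em Arrivals:} Peers arrive as a Poisson process of rate $\lambda$ and carry
independent copies of a mark $(C,\xi,\sigma)$. Here $C\subseteq\mf$ is the initial
collection, the {\em clock} $\xi$ is a simple point process on $(0,\infty)$, and
$\sigma\ge0$ is the dwell time. We write $\xi(x,y]$ for the number of ticks in
$(x,y]$.
\item {\em Contacts:} While present, a peer makes a contact whenever its age is a
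point of $\xi$. The fixed seed makes contacts at the points of an independent
process $\xi_0$. As in the transition rates of \cite{ZH}, the target is uniform
among all peers present, so a peer may contact itself.
\item {\em Uploads:} If the contacting party has pieces that the target lacks, one
of them is transferred instantly. It is chosen by a {\em policy}, which may use the
history so far and independent randomization.
\item {\em Departures:} A peer that completes its collection stays for a further
time $\sigma$ as a {\em peer seed}. A contact due at the moment of departure is
made.
\end{itemize}
Almost surely no two contacts coincide. The following assumptions are in force
throughout.
\begin{itemize}
\item[(A1)] Almost surely $\xi(0,x]/x\to\mu\in(0,\infty)$. The {\em speed} $\mu$ may
be random.
\item[(A2)] For some constants $\theta>0$ and $b<\infty$,
$E[e^{\theta\xi(x,x+1]}\mid C,\sigma,\xi\cap(0,x]]\le b$ for all $x\ge0$.
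\item[(A3)] $P\{\sigma>x\mid C,\xi\}\le g(x)$ for some nonincreasing integrable
function $g\le1$.
\item[(A4)] $\xi_0$ is a stationary ergodic simple point process on $\mathbb R$ of
rate $U_s\in[0,\infty)$.
\item[(A5)] Each piece $k$ has a source: $U_s>0$, or $P\{k\in C\ne\mf\}>0$, or
$P\{C=\mf,\ \xi(0,\sigma]\ge1\}>0$.
\end{itemize}
If (A5) fails for $k$, no peer ever downloads $k$. Assumptions (A1)--(A3) hold if
there are finitely many classes, each with an initial collection, a possibly delayed
renewal clock whose gaps are positive with finite mean, and an independent dwell
time of finite mean. For (A2), note that after the first tick in a unit interval,
the number of further ticks in it has a geometric tail whatever the past.

Let $\lambda_k=\lambda P\{k\notin C\}$. When $\lambda_k>0$, write $E_k$ for
expectation given $k\notin C$, and set
\begin{equation}\label{eq:defs}
\nu_k=E_k[\mu],\qquad \rho_k=E_k[\mu\sigma],\qquad
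G_k=\lambda E\big[\xi(0,\Gamma/\nu_k+\sigma];\ k\in C\big],
\end{equation}
where, given the mark, $\Gamma$ is a sum of $K-|C|$ independent exponential
variables of mean one. These quantities are finite by (A2) and (A3), and
$U_s+G_k>0$ by (A5). The {\em capacity} for piece $k$ is
\begin{equation}\label{eq:cap}
r_k=\frac{U_s+G_k}{1-\rho_k}\ \text{ if }\rho_k<1,\qquad r_k=\infty\ \text{ if }\rho_k\ge1.
\end{equation}
The {\em $k$-club} is the set of peers with collection $\mf-\{k\}$. Call $k$
{\em reachable} if, with positive probability, the $k$-club is nonempty at some
time. Under random useful piece selection, the policy of \cite[Theorem 1]{ZH}, $k$
is reachable exactly when $\lambda_k>0$ (see the appendix). Let $N_t$ be the number
of peers at time $t$, and let
$$q_c(m)=P\{|\xi_0(-x,0]-U_sx|>c(m+x)\text{ for some }x\ge0\}.$$
For each $c>0$, the ergodic theorem gives $q_c(m)\to0$ as $m\to\infty$. The decay is
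at least exponential if $\xi_0$ is Poisson, periodic, or empty.

\begin{theorem}\label{thm:main}
Assume (A1)--(A5) and fix any policy.\\
(a) If $\lambda_k>r_k$ for some reachable $k$, then with positive probability
$N_t/t\to\lambda_k-r_k$ and the fraction of peers in the $k$-club tends to one.\\
(b) If $\lambda_k<r_k$ for every reachable $k$, then there is $c>0$ such that
\begin{equation}\label{eq:tail}
\sup_{t\ge0}P\{N_t\ge m\}\le c^{-1}e^{-cm}+q_c(m)\qquad\text{for all }m\ge1.
\end{equation}
\end{theorem}

We call the system {\em stable} if $(N_t)$ is tight, and {\em unstable} if $N_t$
grows linearly with positive probability.

\begin{corollary}\label{cor:stat}
Assume (A1)--(A5), and suppose that, given $(C,\sigma)$, the clock $\xi$ is the
restriction of a stationary point process. For each $k$ with $\lambda_k>0$ let
\begin{equation}\label{eq:Delta}
\Delta_k=\lambda_k-U_s-\lambda E[\mu\sigma]-\frac{\lambda}{\nu_k}E\big[(K-|C|)\mu;\ k\in C\big].
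\end{equation}
Under every policy, the system is unstable if some $\Delta_k>0$, and
\eqref{eq:tail} holds if all $\Delta_k<0$.
\end{corollary}

Suppose that $\mu$ is constant and $E[\sigma]=1/\gamma$, and let $\lambda_C$ be the
arrival rate of peers with collection $C$. Then
$$\Delta_k=\lambda(1-\mu/\gamma)-U_s-\sum_{C\ni k}\lambda_C(K+1-|C|),$$
which gives the region of \cite[Theorem 1]{ZH}. That region is therefore valid for
all stationary renewal clocks and all independent dwell times with the given means.

\section{Three Examples}\label{sec:ex}
{\bf Example 1:} Let all peers arrive empty and let $U_s>0$. Then $G_k=0$ for all
$k$, and some $k$ is reachable. Whether or not the clocks are stationary, the system
is stable if $\lambda(1-E[\mu\sigma])<U_s$ and unstable if the inequality is
reversed. Thus the extra upload shown to suffice in \cite{ZH} is needed only as a
population average. It may be supplied by a small minority of fast or patient peers.

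{\bf Example 2:} Let $K=2$, $\sigma=0$ and $U_s>0$, and let each peer arrive with one
uniformly chosen piece. Let $\xi$ be a renewal process started at arrival, with gaps
distributed as $Z$, where $E[Z]=1/\mu$. With $\varphi=E[e^{-\mu Z}]$ we have
$G_k=\frac\lambda2\frac{\varphi}{1-\varphi}$, so $\lambda_k<r_k$ reads
$$\lambda(1-2\varphi)<2U_s(1-\varphi).$$
Exponential gaps give $\varphi=1/2$ and stability for every $\lambda$. Constant gaps
give $\varphi=1/e$ and instability for $\lambda>2U_s(e-1)/(e-2)$. So the conjecture
of \cite{ZH} fails for clocks started at arrival. By Corollary \ref{cor:stat},
giving each periodic clock a uniform phase restores stability for every $\lambda$.

{\bf Example 3:} Let $K=2$ and $U_s=1/2$, with two classes each arriving at rate
one. The first class arrives empty and has $\sigma=0$ and a unit rate Poisson clock.
The second arrives with piece 1 and has $\sigma=2$ and a unit rate Poisson clock
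switched on at age 3. Then $\rho_2=1$, so $r_2=\infty$, while
$r_1=1/2+1/e<1=\lambda_1$. Under random useful selection the system is unstable. If
the lowest numbered useful piece is always sent, the collection $\{2\}$ never occurs,
so piece 1 is not reachable and the system is stable.

\section{Outline of the Proof}\label{sec:outline}
Formula \eqref{eq:cap} comes from the branching picture of \cite{ZH}. Imagine a huge
$k$-club that is a fair sample of the peers arriving without $k$. Every peer is then
contacted at rate $\nu_k$. A {\em gifted} peer, one that arrives with $k$, stays for
time $\Gamma/\nu_k+\sigma$, so gifted peers upload $k$ at total rate $G_k$. Each club
member that receives $k$ passes it on $\rho_k$ times on average. Hence the club loses
members at rate $r_k$.

To make this rigorous we work on a time window of length of order $L$, discard events
of exponentially small probability, and argue deterministically on the remaining
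sample paths. At most one piece can be missing from order $L$ peers (Lemma
\ref{lem:one}). Uniform removal makes the recent members of the club a fair sample,
in both speed and clock phase (Lemma \ref{lem:fair}). These facts give matching upper
and lower bounds on the flow of the scarce piece (Lemmas \ref{lem:upper} and
\ref{lem:lower}). For instability we build a large club by prescribing finitely many
targets and then apply the upper bound. For stability we trace a large population
back to a long interval on which the lower bound would be violated.

\section{The System under Heavy Load}\label{sec:heavy}
Peer $i$ arrives at time $a_i$ and completes its collection at time $T_i$. Its
ticks, in absolute time, form the set $\xi_i$. A peer is {\em hit} when it is the
target of a contact. The fixed seed counts as a holder of every piece. Let $X^k_u$ be
the number of peers lacking $k$ at time $u$, and $S_u$ the number of peer seeds. Let
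$Q$ count completions, including arrivals with $C=\mf$. For the piece $k$ under
discussion, let $D$ count downloads of $k$ and let $H$ count contacts by holders of
$k$. Let $N_{(l)}$ be the number of peers present at contact $l$; contacts made in an
empty system are ignored. Let $\Lambda_k(u,v]$ be the sum of $1/N_{(l)}$ over the
contacts by holders of $k$ in $(u,v]$. Integrands against $\Lambda_k$ are left limits.

Targets are generated as follows. Each peer has an independent unit rate Poisson
process $\Pi_i$. A common level $\Theta$ is constant between contacts. At a contact it
is raised until $\Theta-\Theta(a_i)$ reaches a new point of $\Pi_i$ for some peer $i$
present, and that peer is the target. By memorylessness the target is uniform, and the
rise is $e_l/N_{(l)}$, where the $e_l$ are independent standard exponential variables.
Let $\Gamma_i$ be the $(K-|C_i|)$th point of $\Pi_i$, with $\Gamma_i=0$ if $C_i=\mf$.

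\subsection{Regular sequences}
For a time $t$ and a scale $L$, put $W=[t-3L,t]\cap[0,\infty)$ and
$W'=[t-2L,t]\cap[0,\infty)$. A random variable $Z=Z(t,L)$ is {\em negligible} if for
every $\eta>0$ there is $c>0$ such that $P\{Z>\eta L\}\le e^{-cL}$ for all $t$ and all
$L\ge1/c$. A maximum of polynomially many uniformly negligible variables is
negligible. The {\em environment} consists of the arrival times, the marks and
$\xi_0$. Put $\kappa=\theta^{-1}\log b$.

In the next lemma, which is proved in the appendix, $o(L)$ denotes an error whose
absolute value is negligible. An error $o(L+V)$ is one whose absolute value minus
$\eta V$ is negligible for every $\eta>0$.

\begin{lemma}\label{lem:basic}
(i) Let $f_i=f(a_i,\text{mark of }i,\Pi_i)$, where $|f(a,\cdot)|$ has an exponential
moment bounded uniformly in $a,t,L$. Then, uniformly in $u,v\in W$,
$$\sum_{u<a_i\le v}f_i=\lambda\int_u^vE[f(a,\cdot)]\,da+o(L).$$
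(ii) Number the contacts in $W$, and let $i(l)$ be the target of contact $l$. Let
$f_{l,i}$ be uniformly bounded, determined by the environment and the history before
contact $l$, and zero for absent peers. With
$V_n=\sum_{l\le n}\sum_i|f_{l,i}|/N_{(l)}$, uniformly in $n$,
$$\sum_{l\le n}f_{l,i(l)}=\sum_{l\le n}\sum_i f_{l,i}/N_{(l)}+o(L+V_n).$$
(iii) Suppose some peers are each assigned one time period, whose beginning and end
are decided from the history so far. Uniformly in $v$, the number of their ticks in
these periods up to time $v$ is at most $\kappa(m_v+y_v)+o(L)$. Here $m_v$ is the
number of periods begun by $v$, and $y_v$ is their total length up to $v$.\\
(iv) For each fixed time $u$, $S_u\le2\sum_{T_i\le u}g(u-T_i)+o(L)$.\\
(v) The sum of $e_l$ over the first $n$ contacts after a fixed time is $n+o(L+n)$,
uniformly in $n$.
\end{lemma}

We apply this lemma only to functions and rules specified by finitely many rational
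constants and a bounded number of times from a grid $q^{-1}\mathbb Z$, lying in or next
to $W$. Maximizing over the grid times leaves a countable list of negligible variables.
A sequence of triples $(t,L,\omega)$, where $\omega$ is an outcome and $L\to\infty$, is
{\em regular} if, with $o(L)$ now in its ordinary sense:
\begin{itemize}
\item[(R1)] each variable on the list is at most $o(L)$;
\item[(R2)] $\xi_0(u,v]=U_s(v-u)+o(L)$ uniformly in $u,v\in W$;
\item[(R3)] uniformly in $x\ge0$, only $O(L+x)$ peers are present at some time in
$[t-x,t]$.
\end{itemize}
From any sequence of events with probabilities $e^{-o(L)}$, a diagonal choice yields
outcomes that satisfy (R1) and avoid any given null sets.

{\em Lemmas \ref{lem:seeds}--\ref{lem:lower} are deterministic statements about regular
sequences.} We pass to subsequences freely. Constants in $O(\cdot)$, and positive
constants $c$ and $\eta$, may depend on the sequence. The integer $h$ is a truncation
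level, held fixed as $L\to\infty$, and $\epsilon_h$ denotes a constant that tends to
zero as $h\to\infty$.

Two consequences of Lemma \ref{lem:basic} are used repeatedly. First, the error in (ii)
is $o(L)$ whenever only $O(L)$ of the terms $f_{l,i(l)}$ are nonzero, because (ii)
applied to $|f|$ then gives $V_n=O(L)$. Note that $W$ contains only $O(L)$ downloads.
Second, (A2) and (i) give, for integers $h$ and $M$ and uniformly in $u$,
\begin{equation}\label{eq:UI}
\sum_{a_i\in W}\big(\xi_i(u,u+h]-M\big)^+\le3\lambda\theta^{-1}b^{h+1}e^{-\theta M}L+o(L).
\end{equation}
In particular, any $o(L)$ peers that arrived in $W$ have $o(L)$ ticks in an interval of
bounded length.

\begin{lemma}\label{lem:seeds}
Uniformly in $u\in W$, $S_u\le2Q(u-h,u]+\epsilon_hL+o(L)$.
\end{lemma}
\begin{proof}
Let $n=\lfloor u\rfloor$. Use $S_u\le S_n+Q(n,u]$ and Lemma \ref{lem:basic}(iv). Terms
with $T_i>u-h$ are at most one each. By (R3), the remaining terms with $n-T_i\le L$ sum
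to $O(L)g(h-1)$. The others sum to $\sum_{j\ge0}O(2^jL)g(2^jL)=O(1)$, since $g$ is
nonincreasing and integrable.
\end{proof}

\begin{lemma}\label{lem:surv}
Call a contact designated if it is made by a holder of some piece in a fixed set.
Suppose some peers are enrolled, peer $i$ at a time $s_i\in W$ decided from the
environment and the history so far. Let $\mA_v$ consist of the peers with $s_i\le v$
that receive no designated hit in $(s_i,v]$, and suppose that they are all present at
$v$. If the $f_i$ are bounded and determined by the environment, then uniformly in
$v\in W$,
$$\sum_{i\in\mA_v}f_i=\sum_{s_i\le v}f_i\,w(s_i,v)+o(L),$$
where $w(u,v)$ is the product of $1-1/N_{(l)}$ over the designated contacts in $(u,v]$.
\end{lemma}
\begin{proof}
A designated contact $l$, at time $u_l$, changes the left side from $F$ to
$(1-1/N_{(l)})F-z_l$. Here $z_l$ is the amount removed minus its average over the
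possible targets. Only $O(L)$ peers are removed, so the partial sums of the $z_l$ are
$o(L)$ by Lemma \ref{lem:basic}(ii). Solving the recursion shows that the error in the
claimed formula is $-\sum_{u_l\le v}z_lw(u_l,v)$. The weights are nondecreasing in $l$
and lie in $[0,1]$, so summation by parts bounds this by $o(L)$.
\end{proof}

\subsection{Only one piece is scarce}
Suppose $X^k\ge\eta L$ on an interval $I\subseteq W$. Every hit by a holder of $k$ on a
peer lacking $k$ causes a download, so $\int_IX^k\,d\Lambda_k=O(L)$ by Lemma
\ref{lem:basic}(ii). Since $N=O(L)$,
\begin{equation}\label{eq:bounded}
\Lambda_k(I)=O(1),\qquad H(I)=\int_IN\,d\Lambda_k=O(L).
\end{equation}

\begin{lemma}\label{lem:one}
For $j\ne k$, $\min(X^j_u,X^k_u)=o(L)$ uniformly in $u\in W'$.
\end{lemma}
\begin{proof}
Otherwise both counts are at least $2\eta L$ at some $u\in W'$. They increase only by
arrivals, so both are at least $\eta L$ throughout $[u-cL,u]\subseteq W$. In that
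interval choose consecutive blocks $I_0,\dots,I_{K+1}$ with integer endpoints and
lengths of order $L$, and let $I$ be their union. By \eqref{eq:bounded},
$\Lambda_j(I)+\Lambda_k(I)=O(1)$, and holders of $j$ or $k$ make $O(L)$ contacts in $I$.

We first show that $\Lambda_k(I_p)\ge c$ for each block. If $U_s>0$ this follows from
(R2). Otherwise use (A5) to choose $h$ so that, with positive probability, a peer is
gifted, has its first tick by age $h$, and either arrives incomplete or has that tick by
age $\sigma$. By Lemma \ref{lem:basic}(iii) and (v), $\Theta$ rises by at most some
constant $M$ over any subinterval of $I$ of length $h$. If such a peer also has
$\Pi_i\cap[0,M]=\emptyset$, it is still present at its first tick. By Lemma
\ref{lem:basic}(i), each block therefore contains at least $cL$ contacts by holders of
$k$, which gives the claim.

Let the {\em cohort} be the peers that arrive without $k$ during $I_0$ and have at least
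$\sqrt L$ ticks in $I_{K+1}$. By (A1) and Lemma \ref{lem:basic}(i), its size $y_0$ is at
least $cL$. Let $y_p$ count the members that, by the end of $I_p$, have obtained $k$ or
have been hit at least $p$ times by holders of $k$. Throughout $I_{p+1}$, at least
$y_p-y_{p+1}$ members lack $k$ and have had exactly $p$ such hits. Lemma
\ref{lem:basic}(ii) gives
$$y_{p+1}\ge c\,(y_p-y_{p+1})-o(L).$$
By induction $y_K$ is of order $L$. A peer lacking $k$ obtains it after at most $K$ such
hits, so order $L$ members obtain $k$ before $I_{K+1}$.

Each of these members holds exactly one of $j,k$ either just before or just after
obtaining $k$. Enroll each cohort member when it first holds exactly one of the two
pieces, provided this happens before $I_{K+1}$, and designate the contacts by holders of
$j$ or $k$. On $I$ we have $w\ge\exp(-2\Lambda_j(I)-2\Lambda_k(I))\ge c$. By Lemma
\ref{lem:surv}, order $L$ members are present and hold exactly one of $j,k$ throughout
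$I_{K+1}$. They make at least $cL^{3/2}$ contacts there, a contradiction.
\end{proof}

A {\em $k$-interval} is an interval $J\subseteq W'$ on which $X^k\ge\eta L$ for some
fixed $\eta>0$. On it, only $o(L)$ peers at any time lack a piece other than $k$. By
\eqref{eq:bounded} and Lemma \ref{lem:basic}(ii),
\begin{equation}\label{eq:stray}
\text{only $o(L)$ contacts in $J$ by holders of $k$ hit peers lacking both $k$ and another piece.}
\end{equation}
Hence, uniformly in $u<v$ in $J$,
\begin{equation}\label{eq:D}
D(u,v]=\int_{(u,v]}X^k\,d\Lambda_k+o(L),\qquad Q(u,v]\le D(u,v]+\lambda(v-u)+o(L).
\end{equation}
The second bound holds because a peer completing in $(u,v]$ is in the $k$-club at $u$,
or lacks another piece at $u$, or arrives after $u$.

Let $h_L\to\infty$. Call $u$ {\em calm} if $[u-h_L,u+h_L]\subseteq J$ and this interval
contains at most $L/h_L$ downloads of $k$. The other times in $J$ are covered by $O(h_L)$
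intervals of length $O(h_L)$. We let $h_L$ grow so slowly that these intervals have total
length $o(L)$ and contain $o(L)$ arrivals. By \eqref{eq:D} and Lemma \ref{lem:seeds},
\begin{equation}\label{eq:calm}
N_v=X^k_v+o(L)=X^k_u+o(L)\quad\text{if $u$ is calm and $|v-u|=O(1)$.}
\end{equation}

\subsection{The club is a fair sample}
Given an integer $s'\in W$, call a peer {\em recent} if it arrives without $k$ after
$s'$. Let $\mY_u$ be the set of recent peers lacking $k$ at time $u$, and let
$Y_u=|\mY_u|$.

\begin{lemma}\label{lem:fair}
Let $J$ be a $k$-interval with integer left endpoint $s\ge s'$. Suppose that all but
$o(L)$ of the recent peers that arrived by time $s$ still lack $k$ at $s$. Let $\ell$ be
a positive rational constant or $\sigma\wedge h$. Then, uniformly in $u\in J$,
\begin{equation}\label{eq:fair}
\sum_{i\in\mY_u}\xi_i(u,u+\ell_i]=E_k[\mu\ell]\,Y_u+o(L).
\end{equation}
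\end{lemma}
\begin{proof}
By (A2), the convergence in (A1) also holds in $L^1$. Put $\xi(0,y]=0$ for $y\le0$. Since
$\ell$ is bounded, the identity
$$\int_{x_1}^{x_2}\xi(x,x+\ell]\,dx=\int_{x_2}^{x_2+\ell}\xi(0,y]\,dy-\int_{x_1}^{x_1+\ell}\xi(0,y]\,dy$$
shows that its left side has $E_k$-mean $E_k[\mu\ell](x_2-x_1)+o(L)$, uniformly for
$-1\le x_1\le x_2\le4L$.

Let $u'\in q^{-1}\mathbb Z$ with $|u'-u|\le1$. Put
$f_i=\xi_i(u',u'+\ell_i]-E_k[\mu\ell]$ for recent peers and $f_i=0$ for the others. By
Lemma \ref{lem:basic}(i), the sum of $f_i$ over the arrivals in any subinterval of
$(s',u]$ is $o(L)$. Designate the contacts by holders of $k$. The weight $w(a_i\vee s,u)$
is nondecreasing in $a_i$, so summation by parts gives
$$\sum_{s'<a_i\le u}f_i\,w(a_i\vee s,u)=o(L).$$
Enroll each recent peer at time $a_i\vee s$ if it lacks $k$ then. This omits $o(L)$ peers,
and $\mA_u$ differs from $\mY_u$ by $o(L)$ peers by \eqref{eq:stray}. By \eqref{eq:UI},
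both discrepancies contribute $o(L)$. Apply Lemma \ref{lem:surv} to $f_i\wedge M$ and let
$M\to\infty$, using \eqref{eq:UI} again. We obtain $\sum_{i\in\mY_u}f_i=o(L)$.

The same argument applies to $(\ell\pm1/q)^+$. If $u_-\le u<u_+$ are consecutive grid
points, then
$$\xi_i(u_+,u_++(\ell_i-1/q)^+]\le\xi_i(u,u+\ell_i]\le\xi_i(u_-,u_-+\ell_i+1/q].$$
Letting $q\to\infty$ proves \eqref{eq:fair}.
\end{proof}

For $\alpha\in[0,1)$, call a $k$-interval $J$ {\em $\alpha$-mixed} if, for some integer
$s'\in W$ with $s'\le\min J$, both \eqref{eq:fair} and
$X^k_u-Y_u\le\alpha X^k_u+o(L)$ hold uniformly on $J$. Let $B_h(u,v]$ be the sum of
$$h^2\wedge\xi_i(T_i,T_i+(\sigma_i\wedge h)]$$
over the recent peers that complete by downloading $k$ in $(u,v]$.

\begin{lemma}\label{lem:mixed}
Let $J$ be $\alpha$-mixed. Uniformly over calm $u$ and bounded $x\ge0$,
\begin{equation}\label{eq:Theta}
\Theta(u+x)-\Theta(u)\le\nu_kx+\kappa\alpha(1+x)+o(1),
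\end{equation}
with equality if $\alpha=0$. Uniformly over $u<v$ in $J$,
\begin{equation}\label{eq:B}
(1-\alpha)\rho_kD(u,v]-\epsilon_hL-o(L)\le B_h(u,v]\le\rho_kD(u,v]+\epsilon_hL+o(L).
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:Theta}, by monotonicity it suffices to treat rational $x$ and points $u$ of
an arbitrarily fine grid that lie within distance one of a calm time. The members of
$\mY_u$ have $\nu_kxY_u+o(L)$ ticks in $(u,u+x]$. Only $o(L)$ of them obtain $k$ in that
time, so by \eqref{eq:UI} all but $o(L)$ of these ticks are contacts. By \eqref{eq:calm},
at most $\alpha X^k_u+o(L)$ other peers are present during the interval. By Lemma
\ref{lem:basic}(iii) and (R2), they and the fixed seed make at most
$\kappa(1+x)\alpha X^k_u+o(L)$ contacts. Now use Lemma \ref{lem:basic}(v) and
$N=X^k_u+o(L)$.

For \eqref{eq:B}, Lemma \ref{lem:basic}(ii) shows that $B_h(u,v]$ is, up to $o(L)$, the
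integral against $d\Lambda_k(y)$ of the sum of
$h^2\wedge\xi_i(y,y+(\sigma_i\wedge h)]$ over recent club members. By Lemma
\ref{lem:one}, \eqref{eq:fair}, and \eqref{eq:UI} with $M=h^2$, this sum is within
$\epsilon_hL+o(L)$ of $\rho_kY_y$. The result follows from \eqref{eq:bounded} and
\eqref{eq:D}.
\end{proof}

\section{Proof of Instability in Theorem \ref{thm:main}}\label{sec:unstable}
Let $k$ be reachable with $\lambda_k>r_k$. Then $\rho_k<1$ and $\lambda_k>U_s$. In this
section $t=L$, so $W=W'=[0,L]$. We add to the definition of regularity the requirement
that, for each integer $M$,
\begin{equation}\label{eq:sigma}
\sum_{a_i\le L}\sigma_i\mathbf 1_{\{\sigma_i>M\}}=\lambda L\,E[\sigma;\sigma>M]+o(L).
\end{equation}
Conditions (R2), (R3) and \eqref{eq:sigma} hold almost surely as $L\to\infty$.

\begin{lemma}\label{lem:upper}
Let $J$ be a $0$-mixed $k$-interval with integer left endpoint $v$, and suppose
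$N_v-X^k_v=o(L)$. Then $D(J)\le r_k|J|+o(L)$.
\end{lemma}
\begin{proof}
Since $D\le H$, it suffices to show that
\begin{equation}\label{eq:Hup}
H(J)\le(U_s+G_k)|J|+\rho_kD(J)+o(L).
\end{equation}
The fixed seed contributes $U_s|J|+o(L)$. A peer's {\em early phase} starts at the first
time in $J$ at which it holds $k$. It ends after $h$ time units or $h^2$ contacts,
whichever comes first. The rest of the peer's stay within $J$ is its {\em late phase}.

{\em Early contacts.} Call a peer that holds $k$ during $J$ {\em irregular} if it
\begin{itemize}
\item holds $k$ at $v$, or lacks $k$ at $v$ and is not recent;
\item downloads $k$ in $J$ while lacking another piece;
\item is gifted and arrives in $J$ at a time that is not calm; or
\item is gifted and is hit in $J$, by age $h$, by a peer lacking a piece other than $k$.
\end{itemize}
Each kind numbers $o(L)$. For the first three this follows from the hypotheses,
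\eqref{eq:stray}, and the choice of $h_L$. For the last, Lemma \ref{lem:one} and
\eqref{eq:UI} show that peers lacking another piece make $o(L)$ contacts per unit time. So
each gifted peer adds $o(1)$ to the right side of Lemma \ref{lem:basic}(ii). Irregular
peers therefore make $o(L)$ early contacts.

Consider any other gifted peer, and let $x_i=\Gamma_i/\nu_k+1/h$. Up to age $h$, every hit
it receives while incomplete is useful. By the equality case of \eqref{eq:Theta}, it is
complete by age $x_i$ if $x_i\le h$. Whether or not $x_i\le h$, it makes at most
$h^2\wedge\xi_i(a_i,a_i+x_i+\sigma_i]$ early contacts. By Lemma \ref{lem:basic}(i) and
dominated convergence, these bounds sum to at most $G_k|J|+\epsilon_hL+o(L)$. The
remaining peers make at most $B_h(J)\le\rho_kD(J)+\epsilon_hL+o(L)$ early contacts.

{\em Late contacts.} Let $m$ be the number of peers with a late phase. Each is irregular,
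or makes $h^2$ contacts in $J$ while holding $k$, or has
$\Gamma_i/\nu_k+1/h+\sigma_i\ge h$. By \eqref{eq:bounded} and Lemma \ref{lem:basic}(i),
$m\le\epsilon_hL+o(L)$.

By \eqref{eq:fair} and \eqref{eq:UI}, there is $c>0$ such that club members make at least
$\nu_k\eta L/2$ contacts in every integer interval $(n,n+1]\subseteq J$ with
$D(n,n+1]\le cL$. Only $O(1)$ integer intervals violate this last condition. A hit by a
club member on an incomplete holder of $k$ is useful, so at most $Km$ such hits fall on
peers in their late phase. Let $m_n\le m$ count the peers that are late and incomplete
throughout $(n,n+1]$. Since $N=O(L)$, Lemma \ref{lem:basic}(ii) gives
$\sum_nm_n=O(m)+o(L)$. So the total time spent late and incomplete is $O(m)+o(L)$.

By \eqref{eq:sigma}, the total time spent late and complete is at most
$Mm+\lambda LE[\sigma;\sigma>M]+o(L)$. Lemma \ref{lem:basic}(iii) now bounds the number of
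late contacts by
$$(M+1)\epsilon_hL+\kappa\lambda LE[\sigma;\sigma>M]+o(L).$$
Letting $h\to\infty$ and then $M\to\infty$ proves \eqref{eq:Hup}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
{\em Step 1: building a club.} Choose a fixed time $t_0$ at which, with positive
probability, the $k$-club has a member $p$. Let $\mathcal E$ be the event that this occurs
and that, for every $u>t_0$, at least $\xi_0(t_0,u]$ peers arrive without $k$ in
$(t_0,u)$. These arrivals are independent of $\xi_0$ and of the past, and
$\lambda_k>U_s$. Hence $P(\mathcal E)>0$.

Fix $\beta\in(U_s/\lambda_k,1)$ and a large integer $L_0$. Let $\mP$ be the first
$\lfloor\sqrt{L_0}\rfloor$ peers to arrive without $k$ after time $\beta L_0$. Define a law
$P_{L_0}$ by prescribing the targets during $(t_0,L_0]$ as follows, with $\Theta$ frozen.
\begin{itemize}
\item The fixed seed contacts the oldest peer lacking $k$ among those that arrived after
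$t_0$. On $\mathcal E$ there always is one. If there is none, it contacts the oldest peer.
\item A member of the $k$-club contacts a peer lacking a piece other than $k$, if there is
one. Priority goes to $\mP$, and then to older peers.
\item In all other cases a peer contacts itself.
\end{itemize}
Only finitely many targets are prescribed, and each has positive conditional probability
under $P$. So $P_{L_0}$ is absolutely continuous with respect to $P$. Also
$P_{L_0}(\mathcal E)=P(\mathcal E)$.

The following statements hold on $\mathcal E$, in probability as $L_0\to\infty$. During
$(t_0,L_0]$ only the fixed seed uploads $k$, and it serves at most $U_sL_0+o(L_0)$ peers,
in order of arrival. So $p$ and all members of $\mP$ still lack $k$ at $L_0$. By (A1) for
$p$, all members of $\mP$ have joined the club by time $\beta L_0+o(L_0)$. Fix a small
$\epsilon>0$. By (A1) for $\mP$, the club makes at least order $L_0^{3/2}$ contacts in each
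subinterval of $[(\beta+\epsilon)L_0,L_0]$ of length $\epsilon L_0$. There are only
$O(L_0)$ downloads, so each such subinterval contains a time at which no peer lacks a piece
other than $k$. As $\epsilon$ is arbitrary, $\sum_{j\ne k}X^j=o(L_0)$ on
$[(1+\beta)L_0/2,L_0]$. Hence $Q(L_0-h,L_0]=o(L_0)$ for each $h$. Lemma \ref{lem:seeds} does
not use uniformity of targets, so it gives
\begin{equation}\label{eq:start}
N_{L_0}-X^k_{L_0}=o(L_0),\qquad X^k_{L_0}\ge(\lambda_k-U_s)L_0-o(L_0)\ge(\lambda_k-r_k)L_0-o(L_0).
\end{equation}

{\em Step 2: the club persists.} Let
$\tau=\inf\{u\ge L_0:X^k_u<(\lambda_k-r_k)u/2\}$. Suppose that
$P_{L_0}\{\tau=\infty\}=0$ for all large $L_0$. Lemma \ref{lem:basic} holds under
$P_{L_0}$, uniformly in $L_0$, with (ii) and (v) restricted to contacts after $L_0$. Its
error probabilities are summable over integers $L\ge L_0$. We can therefore choose outcomes
in $\mathcal E$, as $L_0\to\infty$, that satisfy \eqref{eq:start}, have $\tau<\infty$, and
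form a regular sequence at the scale $L=\lceil\tau\rceil$.

The preceding lemmas apply after time $L_0$. Only the proof of Lemma \ref{lem:one} uses
targets chosen before the time under consideration. Its interval $[u-cL,u]$, on which two
pieces are scarce, cannot contain $L_0$, by \eqref{eq:start}.

Suppose first that $L_0/L$ is bounded away from zero. Let $s'$ be the arrival time, rounded
up, of the last peer to download $k$ in $(t_0,L_0]$, or $\lceil t_0\rceil$ if there is no
such peer. All recent peers that arrived by $L_0$ lack $k$ at $L_0$, and only $o(L)$ other
peers do. By Lemma \ref{lem:fair}, $[L_0,\tau]$ is $0$-mixed. Lemma \ref{lem:upper} and
\eqref{eq:start} give $X^k_\tau\ge(\lambda_k-r_k)\tau-o(L)$, contrary to the definition of
$\tau$.

Suppose next that $L_0/L\to0$. Apply Lemma \ref{lem:fair} with
$s=s'=\lceil\epsilon'L\rceil$. At most $\lambda\epsilon'L+o(L)$ peers arrive before $s'$.
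Letting $\epsilon'\to0$ slowly shows that $[\epsilon L,\tau]$ is $0$-mixed for each fixed
$\epsilon>0$. Choose a calm integer $v\le2\epsilon L$. By \eqref{eq:calm} and Lemma
\ref{lem:upper}, $X^k_\tau\ge(\lambda_k-r_k)(\tau-v)-o(L)$. For $\epsilon<1/4$ this is again
a contradiction. By absolute continuity, $P\{\tau=\infty\}>0$ for some $L_0$.

{\em Step 3: the growth rate.} By the Borel--Cantelli lemma, $P$-almost every outcome is
regular along $L=1,2,\dots$. On $\{\tau=\infty\}$, the argument just given shows that
$[\epsilon L,L]$ is $0$-mixed for every $\epsilon>0$. Lemma \ref{lem:upper} and Lemma
\ref{lem:lower} below, whose proof does not use this section, give
$D(v,L]=r_k(L-v)+o(L)$ for calm integers $v$. Taking $v/L$ small yields
$X^k_L/L\to\lambda_k-r_k$. Taking $v/L$ near one yields $S_L=o(L)$, by \eqref{eq:D} and
Lemma \ref{lem:seeds}. By Lemma \ref{lem:one}, $X^j=o(L)$ for $j\ne k$. The limits extend
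to real times because $N$ and $X^k$ increase only by arrivals.
\end{proof}

\section{Proof of Stability in Theorem \ref{thm:main}}\label{sec:stable}

\begin{lemma}\label{lem:lower}
For each $r\in(0,r_k)$ there is $\alpha>0$, depending only on $r$ and the model, such that
$D(J)\ge r|J|-o(L)$ for every $\alpha$-mixed $k$-interval $J$.
\end{lemma}
\begin{proof}
Since $r<r_k$, we can choose $\epsilon>0$ so that, for all small $\alpha$,
\begin{equation}\label{eq:margin}
U_s+G_k-\epsilon+(1-\alpha)\rho_kx>x\qquad\text{for all }x\in[0,r].
\end{equation}
By \eqref{eq:Theta}, a gifted peer arriving at a calm time makes, by age $h_0$, at least
$$\psi=h_0\wedge\xi\Big(0,\ h_0\wedge\Big(\frac{(\Gamma-2\kappa\alpha)^+}{\nu_k+\kappa\alpha}+\sigma\Big)\Big]$$
contacts, where $\psi$ is evaluated at its own mark and $\Gamma_i$. As $\alpha\downarrow0$
and $h_0\uparrow\infty$, $\psi$ increases almost surely to $\xi(0,\Gamma/\nu_k+\sigma]$,
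because given the mark, $\Gamma$ is zero or has a density. Fix $\alpha$ and $h_0$ so that
\eqref{eq:margin} holds and $\lambda E[\psi;k\in C]\ge G_k-\epsilon$.

Count separately the contacts of the fixed seed, of gifted peers and of former club
members. For $h\ge h_0$ and $[u,v+h]\subseteq J$ this gives
\begin{equation}\label{eq:Hlow}
H(u,v+h]\ge(U_s+G_k-\epsilon)(v-u)+B_h(u,v]-o(L).
\end{equation}
We may assume that $|J|$ is of order $L$. Let $v_0=\min J$. By \eqref{eq:bounded} and
Helly's theorem, along a subsequence of any given subsequence, $D(v_0,v_0+y|J|]/|J|$ and
$H(v_0,v_0+y|J|]/|J|$ converge on $[0,1]$ to bounded nondecreasing functions $\bar D(y)$ and
$\bar H(y)$. Insert \eqref{eq:B} into \eqref{eq:Hlow}, pass to the limit at continuity
points, and let $h\to\infty$. We get
\begin{equation}\label{eq:deriv}
\bar H'\ge U_s+G_k-\epsilon+(1-\alpha)\rho_k\bar D'\qquad\text{almost everywhere.}
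\end{equation}
By \eqref{eq:D} and Lemma \ref{lem:one},
$$0\le H(u,v]-D(u,v]=\int_{(u,v]}(N-X^k)\,d\Lambda_k+o(L)\le H(u,v]\,\frac{\sup_{[u,v]}S}{\eta L}+o(L).$$
Let $u,v$ correspond to $y<y'$, where $\bar D$ and $\bar H$ are differentiable at
$y\in(0,1)$. By Lemma \ref{lem:seeds} and \eqref{eq:D}, the limit superior of
$\sup_{[u,v]}S/|J|$ is at most $2(\bar D(y')-\bar D(y))$, which tends to zero as
$y'\downarrow y$. So $\bar H'(y)=\bar D'(y)$. Now \eqref{eq:margin} and \eqref{eq:deriv}
force $\bar D'>r$ almost everywhere. Since $\bar D$ is nondecreasing,
$\bar D(1)\ge\int_0^1\bar D'\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
{\em Step 1: a club cannot last long relative to its initial size.} We show that there is
$\epsilon_0\in(0,1)$, depending only on the model, with the following property. For
reachable $k$, no regular sequence has a $k$-interval $[s,s+y]$ with $s$ an integer, $y$ of
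order $L$, and $X^k_s\le\epsilon_0y$.

Choose $r\in(\lambda_k,r_k)$ and take $\alpha$ from Lemma \ref{lem:lower}. Suppose such an
interval exists, and put $s'=s$, so that \eqref{eq:fair} holds. Apply Lemma \ref{lem:surv}
separately to the peers lacking $k$ at $s$ and to the recent peers. With \eqref{eq:stray}
this gives
$$X^k_u-Y_u=w(s,u)X^k_s+o(L),\qquad Y_u\ge w(s,u)\lambda_k(u-s)-o(L).$$
Hence $J=[s+\epsilon_0y/(\alpha\lambda_k),\,s+y]$ is $\alpha$-mixed. Every peer that
downloads $k$ in $J$ lacked it at $s$ or arrived later without it. So
$$r\Big(1-\frac{\epsilon_0}{\alpha\lambda_k}\Big)y-o(L)\le D(J)\le(\epsilon_0+\lambda_k)y+o(L).$$
This is impossible if $\epsilon_0$ is small enough.

{\em Step 2: one scale.} Put $\delta=\epsilon_0/3$, and let $N_u=0$ for $u<0$. Let
$\mathcal B(t,L,c)$ be the event that
$$N_t\ge\delta L,\qquad N_{t-n}<\delta(L+n)\ \ (n=1,2,\dots),\qquad
\sup_{v\in W}|\xi_0(v,t]-U_s(t-v)|\le cL.$$
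We claim that for some $c_0>0$,
\begin{equation}\label{eq:scale}
P(\mathcal B(t,L,c_0))\le e^{-c_0L}\qquad\text{for all }t\ge0,\ L\ge1/c_0.
\end{equation}
If not, there is a sequence of such events with $c\to0$, $L\to\infty$ and probabilities
$e^{-o(L)}$. The supremum over $x\ge0$ of the number of arrivals in $(t-x,t]$ minus
$2\lambda x$ is negligible, and we add it to the list. Outcomes in these events that satisfy
(R1) then also satisfy (R2) and (R3), so they form a regular sequence.

Let $v=\lfloor t-h\rfloor$. A peer that is incomplete at $t$, or completes in $(v,t]$, was
incomplete at $v$ or arrived later. By Lemma \ref{lem:seeds},
$$\delta L\le N_t\le2\sum_kX^k_v+\epsilon_hL+o(L).$$
Fix $h$ large. Then $X^k_v\ge\delta L/(3K)$ for some $k$. By Lemma \ref{lem:one} the
$k$-club is nonempty at $v$. As our outcomes avoid the null sets on which an unreachable
club appears, $k$ is reachable.

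Fix a small $\eta>0$. Let $s$ be the last nonnegative integer in $[v-L,v]$ with
$X^k_s\le2\eta L$. If there is none, then $v>L$, and we let $s=\lceil v-L\rceil$. Unit
intervals contain $o(L)$ arrivals, so $X^k\ge\eta L$ on $[s,v]$.

In the first case, counting arrivals gives $v-s\ge(\delta/(3K)-2\eta)L/\lambda-o(L)$. Thus
$X^k_s\le\epsilon_0(v-s)$ if $\eta$ is small enough. In the second case,
$X^k_s\le N_s\le2\delta L+o(L)\le\epsilon_0(v-s)$. Both cases contradict Step 1, which
proves \eqref{eq:scale}.

{\em Step 3: summing over scales.} Suppose $N_t\ge m$, where $m\ge1/c_0$. Let $n\ge0$ be the
largest integer with $N_{t-n}\ge m+\delta n$, and put $L=n+m/\delta$. The first two
conditions defining $\mathcal B(t-n,L,c_0)$ then hold. Outside a single event of probability
$q_{c_0/5}(m)$, we have $|\xi_0(t-x,t]-U_sx|\le c_0(m+x)/5$ for all $x\ge0$. The third
condition then holds too, because $2m+2n+3L\le5L$. Therefore
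$$P\{N_t\ge m\}\le q_{c_0/5}(m)+\sum_{n\ge0}e^{-c_0(n+m/\delta)},$$
which gives \eqref{eq:tail} for a small enough $c$.
\end{proof}

\section{Conclusion}\label{sec:concl}
Under (A1)--(A5), and away from the boundary, stability is decided by comparing the demand
$\lambda_k$ for each reachable piece with its capacity $r_k$. Peers that wait for the scarce
piece affect the capacity only through the means $\nu_k$ and $\rho_k$, because a long wait
averages out the phases of their clocks. Gifted peers stay only briefly, so the way their
clocks start can matter. With a Poisson or periodic fixed seed, heavy tails in the peers'
clocks and dwell times do not destroy the exponential tail of the population.

We have not treated the boundary $\lambda_k=r_k$, and we prove escape with positive
probability rather than with probability one. Uniform choice of targets is essential to
Lemma \ref{lem:fair}. If contacts favor some peers, the club is a biased sample and a
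different analysis is needed.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Each part uses the fact that a nonnegative supermartingale started at one ever exceeds $e^x$
with probability at most $e^{-x}$.

(i) Let $M_v$ be the centered sum from the left end of $W$ to $v$. For small $|z|$, the
moment assumption gives $\lambda E[e^{zf}-1-zf]\le c_1z^2$ for a constant $c_1$. So
$\exp(zM_v-c_1z^2(v-\min W))$ is a supermartingale. Take $z$ of either sign, with $|z|$
small in terms of $\eta$.

(ii) Scale so that $|f|\le1$, and let $M_n$ be the difference of the two sums. We have
$e^x\le1+x+x^2$ for $|x|\le1$. So, given the environment, $\exp(\pm\eta M_n-\eta^2V_n)$ is a
supermartingale for $0<\eta\le1$. Thus
$P\{\sup_n(|M_n|-\eta V_n)>x\}\le2e^{-\eta x}$.

(iii) Cover each period by consecutive unit intervals, starting at its beginning. List all
these intervals in order of starting time, breaking ties by peer. Let $Z_n$ be the number of
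ticks of the relevant peer in the $n$th interval, whether or not that peer is still present.

Fix a peer $i$. Consider the filtration that reveals $\xi_i$ as time passes and reveals all
other primitive random variables at the outset. The start $\tau$ of an interval of peer $i$
is a stopping time for this filtration. The position of that interval in the list, and all
earlier $Z$'s, are known at $\tau$, because the earlier intervals of peer $i$ have ended.
Assumption (A2) extends to $\tau$: approximate $\tau$ from above by discrete stopping times,
and use right continuity of $u\mapsto\xi_i(u,u+1]$ and Fatou's lemma. Summing over $i$ gives
$E[e^{\theta Z_n}\mid Z_1,\dots,Z_{n-1}]\le b$. So $\sup_n(Z_1+\dots+Z_n-\kappa n)$ is
negligible. At most $m_v+y_v$ intervals start by time $v$.

(iv) List the peers in order of completion. The evolution before $T_i$, and $T_i$ itself, do
not involve $\sigma_i$. So by (A3), given the completion times so far and the dwell times of
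the earlier peers in the list, the indicator $Z_i$ of $\{\sigma_i>u-T_i\}$ has mean at most
$g(u-T_i)$. Since $e-1<2$, the products of $\exp(Z_i-2g(u-T_i))$ over successive peers with
$T_i\le u$ form a supermartingale.

(v) For $0<\eta\le1/2$, the products of $\exp(\pm\eta(e_l-1)-\eta^2)$ form a
supermartingale.
\end{proof}

{\em Reachability under random useful selection.} Take a peer $p$ that lacks $k$. Direct to
$p$ every contact whose maker holds a piece $j\ne k$ that $p$ lacks, and select such a piece.
Let all other peers contact themselves. By (A5), $p$ joins the $k$-club after finitely many
contacts. Each prescribed choice has positive probability, so $k$ is reachable whenever
$\lambda_k>0$. The converse is clear.

\begin{proof}[Proof of Corollary \ref{cor:stat}]
Stationarity gives $E[\xi(0,x]\mid C,\sigma]=xE[\mu\mid C,\sigma]$. Hence
$$G_k=\lambda E\big[\mu\big((K-|C|)/\nu_k+\sigma\big);\ k\in C\big],\qquad
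\Delta_k=\lambda_k(1-\rho_k)-U_s-G_k.$$
Since $U_s+G_k>0$, the signs of $\Delta_k$ and $\lambda_k-r_k$ agree. It remains to show that
if $\Delta_k>0$, then $\Delta_j>0$ for some reachable $j$.

Let $R$ be the union of the initial collections that have positive probability and omit $k$.
Because $\lambda_k>U_s$, the following event has positive probability. A first group,
containing one peer with each such collection, arrives before the fixed seed's first contact,
and the later arrivals without $k$ always keep ahead of the fixed seed's contacts. Direct the
fixed seed to these later arrivals, direct the first group to one of its members $p$, and let
all other peers contact themselves. In finite time $p$ holds exactly $R$. From then on direct
all contacts to $p$, until it has $K-1$ pieces. This takes finite time by (A5). Only finitely
many targets were prescribed, so some $j\notin R$ is reachable.

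Since $j\notin R$, almost every arrival that lacks $k$ also lacks $j$. Write
$$\Delta_k=\lambda_k(1-\chi_k)-U_s-\lambda E[\mu\sigma],\qquad
\chi_k=\frac{E[(K-|C|)\mu;\ k\in C]}{E[\mu;\ k\notin C]}.$$
Then $\lambda_j\ge\lambda_k$ and $\chi_j\le\chi_k<1$, so $\Delta_j\ge\Delta_k>0$.
\end{proof}

\end{document}
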